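# A Nearly Logarithmic Barrier Function That Closes the Large-Update Gap for Damped Newton Methods in Semidefinite and Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a self-concordant barrier with parameter $\nu$, the damped Newton barrier method has the iteration bound $O(\nu\log\frac1\varepsilon)$ with large updates and $O(\sqrt\nu\log\frac1\varepsilon)$ with small updates. We remove this gap for every proper cone $K$ with a $\nu$-logarithmically homogeneous barrier. We add an explicit bounded term, independent of the problem data, to a constant multiple of the primal-dual barrier on $K\times K^*$. The sum is a self-concordant barrier with parameter $O(\nu)$ and the same central path. If the starting point is strictly feasible and close to that path, and the steps are damped to a fixed Dikin radius, then every update $\mu\mapsto(1-\theta)\mu$ costs $O(1+\sqrt\nu\log\frac1{1-\theta})$ Newton steps. Under the same conditions, Dikin's affine scaling method, which has no centering term, reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt\nu\log\frac1\varepsilon)$ steps. Without the added term, on an explicit semidefinite problem of large order $n$, the first method needs $\Omega(n)$ steps per large update and the second does not converge to a solution.

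**Key words:** *semidefinite optimization, conic optimization, self-concordant barrier, large-update method, affine scaling, complexity bound*

**Mathematics Subject Classification:** *90C22, 90C25, 90C51*

## 1 Introduction

The barrier method reduces a parameter $\mu$ and then returns to the central path by Newton's method. For a self-concordant barrier with parameter $\nu$, small reductions of $\mu$ lead to $O(\sqrt\nu\log\frac1\varepsilon)$ Newton steps. Reductions by a constant factor lead to the weaker bound $O(\nu\log\frac1\varepsilon)$ [4, 13, 16]. For semidefinite optimization (SDO) of order $n$ with the logarithmic barrier, $\nu=n$.

Kernel functions were introduced to narrow this gap by changing the barrier. Peng, Roos and Terlaky [15] obtained $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates, and Bai, El Ghami and Roos [2] gave a general scheme of analysis. Zerari, Benterki and Yassine [20] reached the same bound for SDO with a multiple of the logarithmic kernel, corrected by a power term of relative weight $1/(q+1)$. Their correction has a small weight, but it dominates the logarithm near the boundary. This suggests a question: how little must the logarithmic barrier be changed for large updates to become as cheap as small ones?

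Other methods also improve on the linear bound. Ai and Zhang [1] obtained a square-root bound in a wide neighborhood by splitting the search direction, and Li and Terlaky [7] extended it to SDO. Nesterov [11] obtained such bounds on general cones by potential-based long-step strategies. A recent long-step method for linear optimization recenters by solving a nonlinear fixed-point equation [21]. All of these change the algorithm. The same is true of kernel methods, which follow a scaled gradient of the new barrier and rely on the symmetry of the cone. We know of no published general square-root bound for large updates followed by ordinary damped Newton steps on a fixed self-concordant barrier.

The limit of ever larger updates is Dikin's affine scaling method [3], which minimizes the objective over the Hessian ellipsoid of the barrier. Muramatsu [10] showed that it can fail for SDO. Polynomial primal-dual variants have bounds at least linear in $n$ [5, 6, 9]. Square-root bounds are known when the ellipsoid is replaced by a quadratic cone [17, 18].

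We show that a bounded correction suffices for both methods, on every cone. For SDO the new barrier is, up to an additive constant,

$$B(X,S)=-p\log\det(XS)+\left(e^{(\sin t)/q}-1\right)U(1-U)_+^4,$$

where $p$ and $q$ are large constants and

$$t=-\sqrt{pn}\,\log(X\bullet S),\qquad U=p\left(n\log\frac{X\bullet S}{n}-\log\det(XS)\right).$$

The correction and its first three derivatives are $O(1/q)$ in the local norm. From a nearly central start, with steps damped to a fixed Dikin radius, both methods attain the small-update bound (Theorems 5.5–5.7). Both bounds fail when the correction is deleted (Theorem 6.2).

The idea is to let the curvature of the barrier across the central path oscillate along the path. An affine scaling step then multiplies the centering error by roughly $1-a_j$, where the numbers $a_j$ are small and have mean zero. Since $\log(1-a)\approx-a-a^2/2$, the product of these factors decays at a rate independent of the dimension. Thus the discretization error itself recenters the iterates. Stabilization by oscillation is familiar from vibrational control [8]. The proximity measure inside $U$ is the one used in [11], and the constant speed of the primal-dual central path is due to Nesterov and Todd [14].

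Section 2 collects the facts we use, and Section 3 states the algorithms. Section 4 introduces the barrier. Section 5 proves the iteration bounds. Section 6 treats the uncorrected barrier, and Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Let $K$ be a closed, convex, pointed cone with nonempty interior in a Euclidean space, and let $K^*$ be its dual. We write $u_+=\max\{u,0\}$ for a real number $u$, and $X\bullet S=Tr(XS)$ for symmetric matrices. The $j$-th derivative of $f$ in the direction $h$ is $D^jf[h]$. For a convex function $f$ with nonsingular Hessian, $|h|_x=(D^2f(x)[h])^{1/2}$ is the local norm and $|\cdot|_x^*$ is its dual.

In the lemmas and proofs of Sections 4 and 5, every constant hidden in $O(\cdot)$ is absolute. For vectors and operators, $O(\cdot)$ bounds the norm.

### 2.2 Preliminaries

A convex $C^3$ function $f$ on an open convex set is self-concordant if it tends to infinity at the boundary and $|D^3f[h]|\le2|h|_x^3$. It is a barrier with parameter $\nu$ if also $|Df[h]|\le\sqrt\nu\,|h|_x$. We use two standard facts [12, Section 4.1].

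**(F1)** If $r=|h|_x<1$, then $x+h$ is in the domain, and
$$(1-r)|k|_x\le|k|_{x+h}\le\frac{|k|_x}{1-r}\quad\text{for all }k,$$
$$|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h|_x^*\le\frac{r^2}{1-r}.$$
If $r\le\frac12$, then $f(x+h)\le f(x)+Df(x)[h]+r^2$.

**(F2)** Let $\tilde x$ minimize $f$, and put $E=f(x)-f(\tilde x)$ and $\lambda=|\nabla f(x)|_x^*$. If $E\le\frac14$, then both $\lambda$ and $|x-\tilde x|_{\tilde x}$ are at most $2\sqrt E$. If $\lambda\le\frac12$, then $E\le\lambda^2$.

Let $F$ be a self-concordant barrier for $K$ with $F(\tau x)=F(x)-\nu\log\tau$. Then $\nu\ge1$, and
$$F_*(s)=\sup_x\{-\langle x,s\rangle-F(x)\}$$
is a barrier of the same kind for $K^*$. The supremum is attained for $s\in\operatorname{int}K^*$. Moreover [13],
$$\nabla^2F(x)x=-\nabla F(x),\qquad |x|_x=|\nabla F(x)|_x^*=\sqrt\nu,\tag{2.1}$$
$$s=-\mu\nabla F(x)\ \Longrightarrow\ \mu\nabla^2F_*(s)=\left(\mu\nabla^2F(x)\right)^{-1}.\tag{2.2}$$

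Consider the pair
$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\tag{P}$$
$$\max\{b^Ty:\ s=c-A^*y\in K^*\}.\tag{D}$$
We assume throughout that the set $\mathcal F$ of strictly feasible pairs $z=(x,s)$ is nonempty. Its direction space is $\mathcal T=L\times L^\perp$, where $L=\ker A$. On the interior of $K\times K^*$ define
$$g(z)=\langle x,s\rangle,\qquad\Phi(z)=F(x)+F_*(s),\qquad\Gamma(z)=\Phi(z)+\nu\log\frac{g(z)}\nu+\nu.$$

The duality gap $g$ is affine on $\mathcal F$. The function $\Gamma$ is nonnegative and vanishes exactly when $s$ is a positive multiple of $-\nabla F(x)$. For each $\mu>0$, the function $g/\mu+\Phi$ has a unique minimizer $z(\mu)$ on $\mathcal F$, called the $\mu$-center. It satisfies $g(z(\mu))=\nu\mu$ and $\Gamma(z(\mu))=0$ [11, 13].

For SDO we have $F(X)=-\log\det X$, $F_*(S)=-\log\det S-n$ and $\nu=n$. In the notation of [20], $g/\mu+\Phi$ equals $2\,Tr(\psi(V))-n\log\mu$, where $\psi$ is the logarithmic kernel and $V$ is the scaled iterate.

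## 3 Generic Primal-Dual Algorithm

Let $B$ be a self-concordant barrier for $K\times K^*$, and let $p\ge1$ be a normalizing constant. For $\mu>0$ put
$$\Psi_\mu(z)=\frac{p\,g(z)}\mu+B(z),\qquad z\in\mathcal F.$$
Let $\Delta z\in\mathcal T$ be the Newton direction of $\Psi_\mu$ on $\mathcal F$, and let $\lambda(z,\mu)=(D^2B(z)[\Delta z])^{1/2}$ be its Newton decrement.

Fix a radius $\eta\in(0,1]$. A *damped step with target $\mu$* is a step $h=\alpha\Delta z$ with
$$\frac\eta{1+\lambda}\le\alpha\le\min\Big\{1,\frac\eta\lambda\Big\}.\tag{3.1}$$
For $\eta=1$, the left endpoint is the usual default step size of [13]. The right endpoint truncates the full Newton step to the Dikin ellipsoid of radius $\eta$.

**Large-Update Algorithm**

```
Input
  an accuracy ε > 0, an update parameter 0 < θ < 1,
  a radius 0 < η ≤ 1, a strictly feasible point z⁰;
begin
  z = z⁰;  μ = g(z⁰)/ν;
  while νμ > ε do                      (outer iteration)
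    μ = (1 − θ)μ;
    while λ(z, μ) > 1/4 do             (inner iteration)
      compute the Newton direction Δz of Ψ_μ;
      choose any α satisfying (3.1);
      z = z + αΔz;
end.
```

The *affine scaling step* is
$$h=\operatorname{argmin}\{g(z+k):\ k\in\mathcal T,\ D^2B(z)[k]\le\eta^2\}.\tag{3.2}$$
Dikin's method repeats this step. We regard it as the damped step with target $\mu=0$ and assign it $\alpha=0$. In all cases the length $\ell=(D^2B(z)[h])^{1/2}$ of a damped step satisfies
$$0\le\alpha\le1,\qquad\eta-\alpha\le\ell\le\eta.\tag{3.3}$$

## 4 New Barrier Function and its Properties

For parameters $p\ge16$ and $q\ge12$, put $N=p\nu$ and $\beta=p^{-1/2}$. Note that $N^{-1/2}\le\beta$. Define
$$U(z)=p\Gamma(z),\qquad t(z)=-\sqrt N\log g(z),$$
$$\kappa(t)=e^{(\sin t)/q},\qquad\chi(u)=u(1-u)_+^4.$$
The new barrier is
$$B=p\Phi+P,\qquad P(z)=\big(\kappa(t(z))-1\big)\,\chi(U(z)).\tag{4.1}$$
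It is $C^3$, and it depends on neither $(A,b,c)$ nor $\mu$. The definitions give
$$p\Phi=U+\sqrt N\,t+\text{constant}.\tag{4.2}$$

We write $|h|_z$ for the local norm of $\Phi$ and $\|h\|=\sqrt p\,|h|_z$ for that of $p\Phi$. Then
$$|D(p\Phi)[h]|\le\sqrt{2N}\,\|h\|,\qquad|D^3(p\Phi)[h]|\le2\beta\|h\|^3.\tag{4.3}$$

**Lemma 4.1.** *Let $z$ be an interior point of $K\times K^*$ with $U(z)\le1$. For every direction $h=(h_x,h_s)$ with $\|h\|\le1$,*

(i) $|DU[h]|\le\sqrt{8U(z)}$;

(ii) *$D^jU[h]$ and $D^jt[h]$ are $O(1)$ for $j=1,2,3$.*

*Proof.* Put $\hat\mu=g(z)/\nu$ and $f=\langle s,\cdot\rangle/\hat\mu+F$. The minimum of $f$ is $-F_*(s)-\nu\log\hat\mu$, attained at the point $\tilde x$ with $s=-\hat\mu\nabla F(\tilde x)$. Hence
$$f(x)-f(\tilde x)=\Gamma(z)\le\beta^2,\qquad\nabla f(x)=\nabla_x\Gamma(z).$$
By (F2),
$$|\nabla_x\Gamma|_x^*\le2\sqrt\Gamma,\qquad|x-\tilde x|_{\tilde x}\le2\beta\le\tfrac12.\tag{4.4}$$
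Exchanging $F$ and $F_*$ gives $|\nabla_s\Gamma|_s^*\le2\sqrt\Gamma$. These two gradient bounds prove (i).

By (i), (4.2) and (4.3), we have $Dt[h]=O(1)$, that is, $Dg[h]/g=O(N^{-1/2})$. By (2.2), (4.4) and (F1),
$$|\langle h_x,h_s\rangle|\le\hat\mu\,|h_x|_{\tilde x}|h_s|_s\le2\hat\mu\,|h_x|_x|h_s|_s\le\hat\mu\,|h|_z^2\le\frac gN.$$
So $D^2g[h]/g=O(1/N)$. Since $D^3g=0$, it follows that $D^j(\log g)[h]=O(N^{-j/2})$ for $j=1,2,3$. Now (ii) follows from (4.3), $t=-\sqrt N\log g$ and $U=p\Phi+N\log g+\text{constant}$. □

**Theorem 4.2.** *There are absolute constants $C$ and $q_0\ge12$ such that the following hold for $p\ge16$ and $q\ge q_0$.*

(i) *$|D^jP[h]|\le\frac Cq\|h\|^j\le\frac1{10}\|h\|^j$ for $j=0,1,2,3$, throughout the interior of $K\times K^*$.*

(ii) *$B$ is a self-concordant barrier for $K\times K^*$ with parameter at most $3p\nu$.*

(iii) *For every $\mu>0$, the minimizer of $\Psi_\mu$ on $\mathcal F$ is $z(\mu)$.*

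*Proof.* Where $U\ge1$, the function $P$ and its first three derivatives vanish. Elsewhere Lemma 4.1 applies. The function $\kappa-1$ and its first three derivatives are $O(1/q)$, while $\chi$ and its first three derivatives are bounded on $[0,1]$. The chain rule gives (i), with $q_0=\max\{12,10C\}$.

By (i) and (4.3),
$$D^2B[h]\ge0.9\|h\|^2,\qquad|D^3B[h]|\le0.6\|h\|^3,\qquad|DB[h]|\le(\sqrt{2N}+0.1)\|h\|.$$
Also $B$ tends to infinity at the boundary, because $P$ is bounded. This proves (ii).

At $z(\mu)$ both $U$ and $DU$ vanish, so $DP=0$. Thus $z(\mu)$ is a stationary point of the strictly convex function $\Psi_\mu$, which proves (iii). □

From now on we work on $\mathcal F$. At a point $z$, equip $\mathcal T$ with the inner product $\langle\cdot,\cdot\rangle_z$ of the norm $\|\cdot\|$. Write $\operatorname{grad}$ and $\operatorname{Hess}$ for the vector and the operator that represent the first and second derivatives on $\mathcal T$ in this inner product. Put $(u\otimes v)h=\langle v,h\rangle_zu$. Since $g$ is affine on $\mathcal F$,
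$$\operatorname{Hess}t=N^{-1/2}\operatorname{grad}t\otimes\operatorname{grad}t,\qquad\operatorname{Hess}U=I-\operatorname{grad}t\otimes\operatorname{grad}t.\tag{4.5}$$

**Remark 4.3.** By (4.5), the Hessian of $B$ on $\mathcal T$ is a positive multiple of the Hessian of $\Phi$ plus a term of rank at most two. A step therefore requires the usual primal and dual Newton matrices and a bounded number of solves with each.

The next lemma shows that $t$ measures arc length near the central path.

**Lemma 4.4.** *If $z\in\mathcal F$ and $U(z)\le1$, then $\|\operatorname{grad}t\|=1+O(\beta)$.*

*Proof.* Keep $\hat\mu$ and $\tilde x$ from the proof of Lemma 4.1. Put $H=\hat\mu\nabla^2F(\tilde x)$ and $v=H^{1/2}\tilde x$. By (2.1) and (4.4),
$$v=H^{-1/2}s,\qquad|v|_2=\sqrt{\nu\hat\mu},\qquad|H^{1/2}x-v|_2\le2\beta\sqrt{\hat\mu}.$$
By (2.2) and (F1), $|h|_z$ agrees up to a factor $1+O(\beta)$ with the norm
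$$\hat\mu^{-1/2}\big(|H^{1/2}h_x|_2^2+|H^{-1/2}h_s|_2^2\big)^{1/2}.$$
Let $Q$ be the orthogonal projector onto $H^{1/2}L$, whose orthogonal complement is $H^{-1/2}L^\perp$. For the last norm, the functional $Dg[h]=\langle s,h_x\rangle+\langle x,h_s\rangle$ on $\mathcal T$ has dual norm
$$\sqrt{\hat\mu}\,\big|Qv+(I-Q)H^{1/2}x\big|_2=\hat\mu\sqrt\nu\,(1+O(\beta)).$$
Multiplying by $\beta\sqrt N/g=1/(\hat\mu\sqrt\nu)$ gives the result. □

Let $\mathcal T_0=\{h\in\mathcal T:Dg[h]=0\}$. This subspace does not depend on $z$. We measure the centering error by
$$\delta(z)=\max\{D(p\Phi)(z)[k]:\ k\in\mathcal T_0,\ \|k\|\le1\}.\tag{4.6}$$
By (4.2), $\delta(z)$ is the norm of the orthogonal projection of $\operatorname{grad}U$ onto $\mathcal T_0$.

**Lemma 4.5.** *Let $z\in\mathcal F$. If $\delta(z)\le1$, then $U(z)\le\delta(z)^2$. If $U(z)\le1$, then $\delta(z)\le2\sqrt{U(z)}$.*

*Proof.* On the slice $\mathcal F\cap(z+\mathcal T_0)$, the function $\Gamma$ differs from $\Phi$ by a constant, so it is self-concordant. Its minimum there is $0$, attained at the center with gap $g(z)$. Its Newton decrement at $z$ is $\beta\delta(z)$. Both claims follow from (F2). □

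## 5 Complexity Analysis

In this section $B$ is the barrier (4.1), and
$$q\ge q_0,\qquad0<\eta\le1,\qquad p\ge p_0\,(q/\eta)^8,\tag{5.1}$$
where $p_0$ is a sufficiently large absolute constant. Put $\rho=\eta/q$. Then $\sqrt\beta\le p_0^{-1/4}\rho^2$, so every term $O(\sqrt\beta)$ below is as small a multiple of $\rho^2$ as we need. One choice of absolute constants $p,q$ satisfies (5.1) for all $\eta\in[\frac12,1]$.

For $\mu>0$, define
$$\gamma=\gamma(z,\mu)=\sqrt N\Big(\frac{g(z)}{\nu\mu}-1\Big).$$
We first describe a single step. The error terms in part (ii) do not grow with $\gamma$, and this is what allows updates of any size.

**Lemma 5.1.** *Let $z\in\mathcal F$ satisfy $\delta(z)\le\sqrt\beta$, and put $a=q^{-1}\cos t(z)$.*

(i) *For every $\mu>0$, $\ \lambda(z,\mu)=|\gamma|+O\big((1+|\gamma|)\sqrt\beta\big)$.*

(ii) *Let $h$ be a damped step with target $\mu\in[0,g(z)/\nu]$. Then $z_+=z+h\in\mathcal F$, and*
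$$t(z_+)=t(z)+\ell+O(\sqrt\beta),\tag{5.2}$$
$$\delta(z_+)\le|1-\alpha-a\ell|\,\delta(z)+O(\beta).\tag{5.3}$$

*Proof.* Lemma 4.5 gives $U\le\beta$. Put
$$e=\frac{\operatorname{grad}t}{\|\operatorname{grad}t\|},\qquad\Pi=I-e\otimes e,\qquad u=\operatorname{grad}U,\qquad\xi=\Pi u.$$
Thus $\Pi$ is the orthogonal projector onto $\mathcal T_0$, and $\|\xi\|=\delta(z)$. By Lemmas 4.1 and 4.4, $u=O(\sqrt\beta)$ and $\operatorname{grad}t=e+O(\beta)$. Also
$$\chi(U)=O(\beta),\qquad\chi'(U)=1+O(\beta),\qquad\chi''(U)=O(1).$$
Write $\kappa,\kappa'$ for the values at $t(z)$, so that $\kappa'/\kappa=a$. Differentiating (4.1) and using (4.2) and (4.5), we get
$$\operatorname{grad}\Psi_\mu=-\gamma\operatorname{grad}t+\kappa u+O(\beta),\tag{5.4}$$
$$\operatorname{Hess}B=e\otimes e+\kappa\Pi+\kappa'(e\otimes u+u\otimes e)+O(\beta).\tag{5.5}$$
The error in (5.4) comes only from $P$, so it is independent of $\mu$.

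By (5.5), $(\operatorname{Hess}B)e=e+O(\sqrt\beta)$. The eigenvalues of $\operatorname{Hess}B$ lie in $[0.9,1.1]$, so also $(\operatorname{Hess}B)^{-1}e=e+O(\sqrt\beta)$. Hence
$$\Delta z=\gamma e+O\big((1+|\gamma|)\sqrt\beta\big).$$
Since $D^2B[e]=1+O(\sqrt\beta)$, this proves (i).

We turn to (ii). If $\mu>0$, then $\gamma\ge0$, so $\Delta z=\lambda e+O((1+\lambda)\sqrt\beta)$. As $\alpha(1+\lambda)=\alpha+\ell\le2$, we obtain
$$h=\ell e+O(\sqrt\beta).\tag{5.6}$$
If $\mu=0$, then $h$ is the positive multiple of $(\operatorname{Hess}B)^{-1}e$ with $\ell=\eta$, and (5.6) holds again.

In both cases $\|h\|\le2$. Thus $|h|_z\le2\beta$, and $z_+\in\mathcal F$ by (F1). Since $g$ is affine on $\mathcal F$,
$$t(z_+)-t(z)=-\sqrt N\log\big(1-N^{-1/2}Dt[h]\big)=\langle e,h\rangle_z+O(\beta).$$
With (5.6), this proves (5.2).

Next we project the equation of the step onto $\mathcal T_0$. Since $\Pi\operatorname{grad}t=0$ exactly, (5.4) gives
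$$\Pi(\operatorname{Hess}B)h=-\alpha\kappa\xi+O(\beta).$$
This also holds for $\mu=0$, where the left side and $\alpha$ are both zero. By (5.5), the left side equals $\kappa\Pi h+\kappa'\langle e,h\rangle_z\xi+O(\beta)$. Using (5.6) and $\|\xi\|\le\sqrt\beta$, we conclude that
$$\Pi h=-(\alpha+a\ell)\xi+O(\beta).$$
For $k\in\mathcal T_0$, (F1) now gives
$$D(p\Phi)(z_+)[k]=\langle\xi+\Pi h,k\rangle_z+O(\beta)\|k\|=(1-\alpha-a\ell)\langle\xi,k\rangle_z+O(\beta)\|k\|.$$
The norms at $z$ and $z_+$ agree up to a factor $1+O(\beta)$. Hence (5.3) follows from (4.6). □

The factor in (5.3) can exceed $1$. It becomes a strict contraction after the centering error is given a periodic weight. Define
$$w(t)=\rho\,\frac{\sin(t-\eta/2)}{2\sin(\eta/2)}+\frac{\rho^2}6\,\frac{\sin(2t-\eta)}{2\sin\eta}.$$
Since $0<\eta\le1$, both $|w|$ and $|w'|$ are at most $2/q\le1/6$. The addition formula for the sine gives
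$$w(t+\eta)-w(t)=\rho\cos t+\frac{\rho^2}6\cos2t.\tag{5.7}$$

**Lemma 5.2.** *Let $t\in\mathbb R$ and $a=q^{-1}\cos t$. If $\alpha$ and $\ell\ge0$ satisfy (3.3), then*
$$|1-\alpha-a\ell|\;e^{w(t+\ell)-w(t)}\le e^{-\rho^2/6}.$$

*Proof.* By (3.3), $0\le\eta-\ell\le\alpha$. Therefore
$$-\frac1q\le1-\alpha-a\ell\le1-a\eta-\alpha\Big(1-\frac1q\Big).$$
Since $q\ge12$, the upper bound is at most $(1-a\eta)(1-\alpha/2)$, and so is $1/q$. Thus
$$|1-\alpha-a\ell|\le(1-\rho\cos t)\,e^{-\alpha/2}.$$
Also $w(t+\ell)\le w(t+\eta)+\alpha/6$. So the logarithm of the quantity in the lemma is at most
$$\log(1-\rho\cos t)+w(t+\eta)-w(t).$$
For $|x|\le\frac12$ we have $\log(1-x)\le-x-x^2/3$. Hence
$$\log(1-\rho\cos t)\le-\rho\cos t-\frac{\rho^2}6(1+\cos2t).$$
Adding (5.7) proves the claim. □

Define
$$R(z)=e^{w(t(z))}\delta(z),\qquad\mathcal N=\{z\in\mathcal F:\ R(z)\le\tfrac12\sqrt\beta\}.$$
We assume that the starting point $z^0\in\mathcal F$ satisfies
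$$\Gamma(z^0)\le\tfrac1{25}\,p^{-3/2}.\tag{5.8}$$
This tolerance is independent of the dimension, and every central point meets it.

**Lemma 5.3.** *A point of $\mathcal F$ satisfying (5.8) belongs to $\mathcal N$. If $z\in\mathcal N$, then $\delta(z)\le\sqrt\beta$, and every damped step with target $\mu\in[0,g(z)/\nu]$ leads to a point of $\mathcal N$.*

*Proof.* Under (5.8) we have $U\le\beta/25$. Lemma 4.5 gives $R\le\frac25e^{1/6}\sqrt\beta\le\frac12\sqrt\beta$.

If $z\in\mathcal N$, then $\delta(z)\le\frac12e^{1/6}\sqrt\beta\le\sqrt\beta$. Lemmas 5.1 and 5.2 give
$$\begin{aligned}R(z_+)&\le\big(1+O(\sqrt\beta)\big)\,e^{w(t(z)+\ell)}\big(|1-\alpha-a\ell|\,\delta(z)+O(\beta)\big)\\&\le e^{-\rho^2/6}R(z)+C_1\beta,\end{aligned}$$
with $C_1$ absolute. We have $1-e^{-\rho^2/6}\ge\rho^2/7$. By (5.1), $C_1\beta\le\rho^2\sqrt\beta/14$ when $p_0$ is large. Hence $R(z_+)\le\frac12\sqrt\beta$. □

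**Lemma 5.4.** *Let $z\in\mathcal N$ and $\mu\in[0,g(z)/\nu]$. If $\mu=0$ or $\lambda(z,\mu)>\frac14$, then a damped step with target $\mu$ increases $t$ by at least $\eta/6$. Equivalently,*
$$g(z_+)\le g(z)\exp\Big(-\frac\eta{6\sqrt{p\nu}}\Big).$$

*Proof.* By (3.1) or (3.2), $\ell\ge\eta/5$. Apply (5.2) and (5.1). □

### 5.1 Complexity of the algorithms

#### 5.1.1 Inner iteration bound

**Theorem 5.5.** *Assume (5.1) and (5.8). For every $\theta\in(0,1)$, each outer iteration of the large-update algorithm with the barrier (4.1) contains at most*
$$\frac6\eta\Big(1+\sqrt{p\nu}\,\log\frac1{1-\theta}\Big)$$
*inner iterations.*

*Proof.* For the current $z$ and $\mu$, put
$$d=t(z(\mu))-t(z)=\sqrt N\log\frac{g(z)}{\nu\mu}.$$
Then $\gamma=\sqrt N(e^{d/\sqrt N}-1)\ge d$, and $\gamma=d+O(\beta)$ when $0\le d\le1$.

We claim that $z\in\mathcal N$ and $d\ge-\frac1{10}$ throughout the run. Initially $d=0$ and $z\in\mathcal N$. An update of $\mu$ increases $d$ and leaves $z$ unchanged.

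Suppose the claim holds before an inner iteration. Then $\gamma\ge-\frac1{10}$ and $\lambda>\frac14$, so Lemma 5.1(i) forces $\gamma>0$. Thus $\mu<g(z)/\nu$, and Lemma 5.3 gives $z_+\in\mathcal N$. Moreover $\ell\le\min\{1,\lambda\}$. If $d\ge1$, this gives $\ell\le d$. If $0<d<1$, Lemma 5.1(i) gives $\ell\le d+O(\sqrt\beta)$. By (5.2), the new value of $d$ is at least $-O(\sqrt\beta)\ge-\frac1{10}$. This proves the claim.

When an inner loop ends, $\lambda\le\frac14$, so $d\le\gamma\le\frac12$. Hence every inner loop begins with
$$d\le\tfrac12+\sqrt N\log\frac1{1-\theta}.$$
By Lemma 5.4, each inner iteration decreases $d$ by at least $\eta/6$. Since $d\ge-\frac1{10}$, the bound follows. □

#### 5.1.2 Total iteration bound

**Theorem 5.6.** *Assume (5.1) and (5.8), and let $0<\varepsilon<g(z^0)$. The large-update algorithm with the barrier (4.1) returns a strictly feasible pair with duality gap at most $2\varepsilon$. Its total number of Newton steps is at most*
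$$\frac6\eta\Big(1+\sqrt{p\nu}\,\log\frac{g(z^0)}{(1-\theta)\varepsilon}\Big).$$

*Proof.* The final $\mu$ satisfies $(1-\theta)\varepsilon<\nu\mu\le\varepsilon$. At termination $\gamma\le\frac12$, so $g(z)\le2\nu\mu\le2\varepsilon$. Since $d\ge-\frac1{10}$, the total increase of $t$ is at most $\frac1{10}+\sqrt N\log(g(z^0)/(\nu\mu))$. Every step increases $t$ by at least $\eta/6$. □

**Theorem 5.7.** *Assume (5.1) and (5.8), and let $0<\varepsilon<g(z^0)$. Dikin's method (3.2) with the barrier (4.1) remains strictly feasible and reaches duality gap at most $\varepsilon$ within*
$$\Big\lceil\frac6\eta\sqrt{p\nu}\,\log\frac{g(z^0)}\varepsilon\Big\rceil$$
*steps.*

*Proof.* Apply Lemmas 5.3 and 5.4 with $\mu=0$ at every step. □

For SDO, take $\eta=1$, absolute constants $p,q$ satisfying (5.1), and a start satisfying (5.8) with $X^0\bullet S^0=n$. The large-update method with any fixed $\theta$ and the affine scaling method then both take
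$$O\Big(\sqrt n\log\frac n\varepsilon\Big)\ \text{iterations.}$$

**Remark 5.8.** An inner iteration may take any step longer than (3.1) along $\Delta z$, provided that the new point is strictly feasible and satisfies (5.8) and $g\ge\nu\mu$. Such a step stays in $\mathcal N$, keeps $d\ge0$ and reduces the gap further. Theorems 5.5 and 5.6 therefore remain valid.

**Remark 5.9.** The order of the bounds is optimal among all sequences in $\mathcal F$ that start from (5.8) and take steps with $D^2B[h]\le1$. The argument is that of [14]. By (F1) and (4.3), such a step increases $p\Phi$ by at most $2\sqrt N$. Since $U\ge0$ and $U(z^0)\le1$, (4.2) shows that reaching gap $\varepsilon$ requires an increase of at least $N\log(g(z^0)/\varepsilon)-1$. So at least $\frac12\sqrt{p\nu}\log(g(z^0)/\varepsilon)-1$ steps are needed.

## 6 Comparison with the Logarithmic Barrier

We now show that the correction $P$ is responsible for the improvement. The example combines a curved boundary with many copies of one linear constraint. Related negative results are in [10] for affine scaling and in [19] for long-step methods.

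**Example 6.1.** Let $k=n-2$, and let (D) be
$$\max\left\{-y_2:\ S=\begin{bmatrix}1&y_1\\y_1&y_2\end{bmatrix}\oplus y_1I_k\succeq0\right\}.$$
The primal problem minimizes $X_{11}$ subject to $X\succeq0$, $X_{22}=1$ and $2X_{12}+\sum_{i\ge3}X_{ii}=0$. Write $y=y_1$ and $r=y_2-y_1^2$. The $\mu$-center is given by $r=\mu$, $y^2=k\mu/2$ and $X=\mu S^{-1}$. In particular, both problems are strictly feasible.

**Theorem 6.2.** *Apply the methods of Section 3 to Example 6.1, starting at a central point, with the barrier $B=-p\log\det(XS)$ for any $p\ge1$.*

(i) *For each $\theta\in(0,1)$ there are $c_\theta>0$ and $n_\theta$ such that, for $n\ge n_\theta$, every outer iteration needs at least $c_\theta n$ Newton steps. This holds for all positive step sizes that preserve strict feasibility.*

(ii) *If $n-2\ge3200p/\eta^2$, then Dikin's method never reduces the duality gap below one fifth of its initial value.*

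*Proof.* On $\mathcal F$, the function $\Psi_\mu/p$ splits into a primal part and the dual part
$$\frac{y_2}\mu-\log r-k\log y.$$
For a direction $(\Delta y,\Delta y_2)$, put $\dot r=\Delta y_2-2y\Delta y$. The first and second derivatives of the dual part are
$$\Big(\frac1\mu-\frac1r\Big)\dot r+\Big(\frac{2y}\mu-\frac ky\Big)\Delta y,\qquad\frac{\dot r^2}{r^2}+\Big(\frac2r+\frac k{y^2}\Big)(\Delta y)^2.\tag{6.1}$$
A step of size $\alpha$ changes $r$ to $r+\alpha\dot r-\alpha^2(\Delta y)^2$.

(i) Put $\Lambda=2y^2/(k\mu)$. By (6.1), the Newton direction is
$$\dot r=r\Big(1-\frac r\mu\Big),\qquad\Delta y=-\frac{k(\Lambda-1)}{y\,(2/r+k/y^2)},$$
and
$$\lambda^2\ge\Big(1-\frac r\mu\Big)^2+\frac{k(\Lambda-1)^2}{1+\Lambda\mu/r}.$$
Thus $\lambda\le\frac14$ implies $\frac34\le r/\mu\le\frac54$ and $\Lambda=1+O(k^{-1/2})$.

Put $\Lambda_*=(1-\theta)^{-1/2}$, and let $\bar y,\bar r$ be the values at the start of an inner loop. For large $k$, the preceding estimates, applied to the previous value of $\mu$, give $\bar r\le3\bar y^2/k$. They also show that the loop starts with $\Lambda\ge\Lambda_*^{3/2}$ and cannot stop while $\Lambda>\Lambda_*$.

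Let $J$ be the number of steps until $\Lambda\le\Lambda_*$ first holds. We may assume that $J$ is finite. Each of these steps decreases $y$ by some $d_j>0$, and
$$(1-\Lambda_*^{-1/4})\,\bar y\le\sum_{j<J}d_j\le\bar y.$$
If $r\ge\mu$, then $\dot r\le0$. If $r<\mu$, then $kr/y^2\le2$, and
$$\alpha\dot r\le\alpha r=\frac{d_j\,y\,(2+kr/y^2)}{k(\Lambda-1)}\le\frac{4\bar y\,d_j}{k(\Lambda_*-1)}.$$
Since $r$ remains positive, summing its changes gives
$$\sum_{j<J}d_j^2\le\Big(3+\frac4{\Lambda_*-1}\Big)\frac{\bar y^2}k.$$
The Cauchy–Schwarz inequality now yields $J\ge(\sum d_j)^2/\sum d_j^2\ge c_\theta n$.

(ii) The problem and the starting point are invariant under conjugation by $I_2\oplus Q$, for every orthogonal $Q$. Hence the primal iterates have the form
$$X=\begin{bmatrix}x_2&-x_1\\-x_1&1\end{bmatrix}\oplus\frac{2x_1}kI_k.$$
The gap is $x_2+y_2$. Up to a constant, the primal barrier is the same function of $(x_1,x_2)$ as the dual barrier is of $(y_1,y_2)$. The two pairs agree at the start, so they agree at every iteration.

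By (6.1), the dual affine scaling step has $\dot r=-\zeta r$ and $\Delta y=-d$, where $\zeta,d\ge0$ and
$$\zeta^2+\Big(2+\frac{kr}{y^2}\Big)\frac{d^2}r=\sigma^2,\qquad\sigma^2=\frac{\eta^2}{2p}.$$
The new value of $r$ is $r(1-\zeta-d^2/r)$. Let $\bar y$ and $\bar r=2\bar y^2/k$ be the initial values.

As long as $y\ge\bar y/2$, we have $kr/y^2\le8$. Since $\zeta\le1$, it follows that $\zeta+d^2/r\ge\sigma^2/10$. Therefore
$$d_j\le\sigma\sqrt{r_j/2}\le\frac{\sigma\bar y}{\sqrt k}\Big(1-\frac{\sigma^2}{20}\Big)^j.$$
The sum of these bounds is $20\bar y/(\sigma\sqrt k)\le\bar y/2$. By induction, $y\ge\bar y/2$ at every iteration. If the start is the $\mu^0$-center, the gap therefore satisfies
$$2y_2\ge\frac{\bar y^2}2=\frac{k\mu^0}4\ge\frac{n\mu^0}5.\qquad\square$$

## 7 Conclusion

A bounded oscillating correction of the primal-dual barrier gives the damped Newton barrier method the small-update complexity for every fixed update factor, on every proper cone. The same barrier gives this complexity to Dikin's method. For SDO, the bound $O(\sqrt n\log\frac n\varepsilon)$ improves the large-update bound of [20] by a factor $\log n$, with purely logarithmic growth at the boundary. By Theorem 6.2, the gain over the uncorrected barrier is of order at least $\sqrt n$ in the worst case.

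The results require a nearly central start and a radius $\eta$ that is fixed during the run. They do not cover an unrestricted line search. The constants are large, and we make no claim of practical speed. The barrier couples the primal and dual variables and is not logarithmically homogeneous, so Theorem 5.7 does not decide the complexity of Dikin's original method for linear optimization. We do not know whether a data-independent barrier on $K$ alone can have the same properties.
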